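# Minimax Optimal Core-Elements for Least Squares Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The core-elements method of Li, Yu, Li and Meng approximates least squares by keeping $r$ elements in each column of an $n\times p$ predictor matrix $X$. Its $(1+\epsilon)$-relative error guarantee requires the discarded part of $X$ to have relative spectral norm $\epsilon'=O(\epsilon^{1/2}\kappa^{-4})$, where $\kappa$ is the condition number. On ordinary dense matrices this forces $r$ to be proportional to $n$. We remove the requirement by a randomized selection rule with the same computational cost. For every $X$ and every response, $r=O(\kappa^2p/\epsilon)$ suffices with constant probability, with no logarithmic factor. The budget shrinks by a further factor $\epsilon'^2$, where $\epsilon'$ now refers to keeping $r/2$ elements. We also prove a matching lower bound: over all selections made without seeing the response, the minimax relative error has order $\min(1,\kappa^2\epsilon'^2)\min(1,p/r)$. Deterministic selection cannot gain the second factor, and row selection cannot gain the first. For the original deterministic algorithm, we find the exact threshold for $\epsilon'$ and show that $O(p/\epsilon)$ elements per column suffice on tall random designs with uniform or normal entries.

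*Keywords:* Coresets, Element-wise sampling, Minimax rate, Priority sampling.

## 1 Introduction

Many large regression problems have predictor matrices in which a small share of the entries carries much of the information. Gene expression counts and word frequencies are familiar examples. Coreset methods reduce such problems by selecting whole rows, so they spend the same effort on the large and the small entries of a selected row.

Li et al. (2024a) proposed selecting individual entries instead. Their matrix $X^*$ retains the $r$ entries of largest magnitude in each column of $X$, and their estimator is $(X^{*\top}X)^{-1}X^{*\top}y$. Their main theorem bounds its residual sum of squares by $1+\epsilon$ times the optimum, provided that $\epsilon'=\|X-X^*\|_2/\|X\|_2$ is very small. The method has since been extended to additive models (Li et al., 2024b) and to alternating least squares (Xue et al., 2025). The guarantee in the latter work still assumes that $\epsilon'$ is small.

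This assumption is restrictive. If $X$ has independent standard normal entries, $p$ is fixed and $r=o(n)$, then $\epsilon'\to1$ and the theorem gives no conclusion. The theorem also leaves open how many elements are necessary, and how much can be gained over row selection.

We answer these questions. Write $\kappa$ for the condition number of $X$.

1. **A bound for every predictor matrix.** We rank the entries by randomly perturbed magnitudes and rescale the selected ones. The form of the estimator, the budget and the cost are unchanged. The expected relative error is at most $8\kappa^2\epsilon'^2p/r$, where $\epsilon'$ is evaluated at budget $\lfloor r/2\rfloor$. It is also at most $2\kappa^2p/(r-1)$, whatever the value of $\epsilon'$ (Theorem 5).

2. **The minimax rate.** The best possible error has order $\min(1,\kappa^2\epsilon'^2)\min(1,p/r)$ (Theorem 7). The lower bound allows arbitrary values at the selected positions, arbitrary dependence among them and unlimited computation.

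3. **Stronger guarantees for the original algorithm.** Its exact threshold is $\epsilon'\le\kappa^{-1}\{\epsilon/(1+\epsilon)\}^{1/2}$ (Proposition 2). On random designs it succeeds far beyond this threshold, with a budget that does not grow with $n$ (Theorem 9).

Section 2 reviews earlier work. Section 3 presents the algorithm, its guarantee and its optimality. Section 4 treats random designs, and Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a matrix $X$, the $j$th column is $X_j$, the column space is $\operatorname{col}(X)$, the orthogonal projector onto that space is $P_X$, and the smallest singular value is $\sigma_{\min}(X)$. The symbol $\preceq$ denotes the positive semi-definite order, and $1_N$ is the vector of $N$ ones.

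### 2.1 Row-wise Subsampling for Least Squares

Let $X\in\mathbb R^{n\times p}$ have full column rank, with $n>p$, and let $y\in\mathbb R^n$. Put $\widehat\beta=(X^\top X)^{-1}X^\top y$ and $\hat e=y-X\widehat\beta$. An estimate $\widetilde\beta$ has $(1+\epsilon)$-relative error if
$$\|y-X\widetilde\beta\|^2\le(1+\epsilon)\|y-X\widehat\beta\|^2.\tag{1}$$

Sampling $O(p\log p+p/\epsilon)$ rows by leverage scores or by leveraged volume sampling gives (1) with constant probability; see Dereziński et al. (2018). Chen and Price (2019) reduced this to the optimal $O(p/\epsilon)$ rows. Deterministic row selection that ignores $y$ admits no such guarantee (Boutsidis et al., 2013). Recently, Epperly and Webber (2026) identified the minimax optimal embedding for sketch-and-solve regression. None of these error bounds improves when the columns of $X$ are dominated by a few entries.

### 2.2 The Existing Core-Elements Bound

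Let $X^{[k]}$ retain the $k$ entries of largest magnitude in each column, with ties resolved in favor of the smaller row index. Define
$$\eta_k(X)=\frac{\|X-X^{[k]}\|_2}{\sigma_{\min}(X)}=\kappa\,\epsilon'_k,\qquad \epsilon'_k=\frac{\|X-X^{[k]}\|_2}{\|X\|_2}.$$
The main theorem of Li et al. (2024a) states that the estimator based on $X^*=X^{[r]}$ satisfies (1) when
$$\epsilon'_r\le\frac1{\kappa^2}\left[1+\frac{(\kappa^2+1)\|y\|}{\epsilon^{1/2}\|\hat e\|}\right]^{-1}.\tag{2}$$
Table 1 compares this condition with the row-wise results and with ours.

**Table 1.** Sufficient conditions for (1), for $\epsilon\le1$, using $r$ rows or $r$ elements per column. Absolute constants are omitted, and randomized methods succeed with constant probability.

| Result | Method type | Sampling type | Condition |
|---|---|---|---|
| Leverage scores | Randomized | Row-wise | $r\gtrsim p\log p+p/\epsilon$ |
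| Chen and Price (2019) | Randomized | Row-wise | $p/r\lesssim\epsilon$ |
| Li et al. (2024a) | Deterministic | Element-wise | $\kappa^6\eta_r^2\,\lVert y\rVert^2/\lVert\hat e\rVert^2\lesssim\epsilon$ |
| Proposition 2 | Deterministic | Element-wise | $\eta_r^2\lesssim\epsilon$ |
| Theorem 5 | Randomized | Element-wise | $\eta_{\lfloor r/2\rfloor}^2\,p/r\lesssim\epsilon$ |

### 2.3 Element-wise Sampling and Priority Sampling

Work on element-wise sparsification usually seeks a sparse matrix close to $X$ in spectral norm (Achlioptas and McSherry, 2007; Braverman et al., 2021). Our sparse matrix may be far from $X$ in that norm. Only its projection onto the span of $X$ and $y$ matters.

We select entries by priority sampling, which is due to Ohlsson (1998) and Duffield et al. (2007). Daliri et al. (2024a) used it with squared entries as weights to estimate inner products, and Daliri et al. (2024b) gave a short variance analysis that we adapt. Daliri et al. (2025) applied it to regression by sampling $O(p/\epsilon)$ whole rows according to leverage scores, with additive error $\epsilon\|y\|^2$.

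Our analysis uses the first two moments of a determinant in place of matrix concentration. Related devices appear in determinantal averaging (Dereziński and Mahoney, 2019) and in the study of spectral radii (Bordenave et al., 2022). The lower bound uses the sign-pattern counting method of Alon et al. (1985).

## 3 Priority Core-Elements

We first determine what the deterministic rule can guarantee. We then introduce the randomized rule, bound its error and give the matching lower bound.

### 3.1 Problem Setup

For $Z\in\mathbb R^{n\times p}$, define
$$\widetilde\beta_Z=(Z^\top X)^{-1}Z^\top y,\qquad 
\rho(Z,y)=1-\frac{\|y-X\widehat\beta\|^2}{\|y-X\widetilde\beta_Z\|^2}\in[0,1].$$
Set $\rho=1$ if $Z^\top X$ is singular, so that singularity counts as a failure. If $Z^\top X$ is invertible and $\hat e=0$, set $\rho=0$. Then $\widetilde\beta_Z$ exists and satisfies (1) exactly when $\rho\le\epsilon/(1+\epsilon)$.

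The choice $Z=X^{[r]}$ gives the original core-elements estimator. Weighted least squares on $r$ rows corresponds to a matrix $Z$ with at most $r$ non-zero rows. If $Z$ is chosen without using $y$ and $Z^\top X$ is invertible, then $\widetilde\beta_Z$ is conditionally unbiased in the linear model.

The loss depends on $X$ and $Z$ only through their column spaces. Parts (a) and (b) of the next lemma are standard facts about oblique projections; see Szyld (2006).

**Lemma 1.** *Suppose $Z^\top X$ is invertible. Let $U$ and $W$ be orthonormal bases of $\operatorname{col}(X)$ and $\operatorname{col}(Z)$, and let $\cos\theta_1,\ldots,\cos\theta_p$ be the singular values of $W^\top U$. Put $K=(W^\top U)^{-1}W^\top(I-P_X)$ and $S=\sum_j\tan^2\theta_j$.*

*(a) The singular values of $K$ are the $\tan\theta_j$, and $\|y-X\widetilde\beta_Z\|^2=\|\hat e\|^2+\|Ky\|^2$.*

*(b) $\sup_y\rho(Z,y)=\max_j\sin^2\theta_j$.*

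*(c) If $g$ is standard normal on $\operatorname{col}(X)^\perp$, then $E\rho(Z,g)\ge S/\{3(n-p+S)\}$.*

This geometry already gives the best possible condition of the form (2).

**Proposition 2.** *For every $X$ and $y$, we have $\rho(X^{[r]},y)\le\eta_r(X)^2$. Hence the original core-elements estimator satisfies (1) for all $y$ whenever*
$$\epsilon'_r\le\frac1\kappa\left(\frac{\epsilon}{1+\epsilon}\right)^{1/2}.\tag{3}$$
*For every $r\ge1$, $p\ge2$, $\kappa\ge1$ and $\epsilon>0$, the right-hand side of (3) cannot be increased.*

For $\epsilon\le1$, the threshold (3) exceeds (2) by a factor of at least $\kappa^3\|y\|/(\sqrt2\|\hat e\|)$. Theorem 7 will show that no other deterministic choice of $Z$ does better in the worst case.

### 3.2 Main Algorithm

Algorithm 1 divides each squared entry by a uniform random number before ranking. Throughout, the $m$th largest member of a list with fewer than $m$ members is taken to be zero.

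> **Algorithm 1.** Priority core-elements$(X,y,r)$
>
> 1. **Input:** $X=(x_{ij})\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and an integer $r\ge2$.
> 2. **For** $j=1,\ldots,p$, independently:
>    - For each $x_{ij}\ne0$, draw an independent $u_{ij}$ uniform on $(0,1)$ and form the priority $\pi_{ij}=x_{ij}^2/u_{ij}$.
>    - Let $T_j$ be the $(r+1)$th largest priority in column $j$.
>    - If $\pi_{ij}>T_j$, set $z_{ij}=x_{ij}\max(1,T_j/x_{ij}^2)$. Set all other $z_{ij}$ to zero.
> 3. **Return** $\widetilde\beta=(Z^\top X)^{-1}Z^\top y$.

Each column of $Z$ has at most $r$ non-zero entries, all at non-zero positions of $X$. If every $u_{ij}$ is replaced by $1$ and there are no ties, then $Z=X^{[r]}$.

Selection takes $O(\operatorname{nnz}(X))$ operations, where $\operatorname{nnz}$ counts non-zero entries. Forming $Z^\top X$ takes $O(rp^2)$ operations and solving the system takes $O(p^3)$. These are the costs of the original algorithm. No leverage scores or preconditioner are computed.

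### 3.3 Theoretical Properties

Define
$$c_j=[(X^\top X)^{-1}]_{jj},\qquad t_j=\min_{0\le k\le r-2}\frac{\|X_j-X_j^{[k]}\|^2}{r-k-1},\qquad \tau=\sum_{j=1}^pc_jt_j.\tag{4}$$
The algorithm does not need to know these quantities. The first of two lemmas controls the sampling noise in one column.

**Lemma 3.** *In Algorithm 1, $E(Z_j)=X_j$ and $\operatorname{cov}(Z_j)\preceq t_jI_n$.*

The second controls the joint effect of the noise in all columns. For a matrix $A$, write $G(A)=\det(A^\top A)$, with $G=1$ if $A$ has no columns.

**Lemma 4.** *Let $A\in\mathbb R^{d\times q}$ have rank $q$. Let $\Xi$ have independent centered columns with $\operatorname{cov}(\Xi_j)\preceq s_jI_d$. If $\omega=\sum_js_j[(A^\top A)^{-1}]_{jj}<1$, then*
$$E\,G(A+\Xi)\le G(A)\,(1-\omega)^{-(d-q+1)}.$$

We can now state the main guarantee.

**Theorem 5.** *For every $X$ of full column rank, every $y$ and every $r\ge2$, Algorithm 1 satisfies*
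$$E\{1-\rho(Z,y)\}\ge\{\max(1-\tau,0)\}^2,\qquad\text{and hence}\qquad E\rho(Z,y)\le2\tau.\tag{5}$$
*For every $\epsilon>0$, the estimate exists and satisfies (1) with probability at least $1-2\tau(1+\epsilon)/\epsilon$. Moreover,*
$$\tau\le\frac{p\,\eta_k(X)^2}{r-k-1}\quad(0\le k\le r-2),\qquad 
\tau\le\frac{\sum_jv_j}{r-1}\le\frac{\kappa^2p}{r-1},\tag{6}$$
*where $v_j=c_j\|X_j\|^2$.*

In particular, let $\epsilon\le1$, $0<\delta<1$ and $r\ge4$. Then (1) holds with probability at least $1-\delta$ under either of the conditions
$$\epsilon'_{\lfloor r/2\rfloor}\le\frac1{4\kappa}\left(\frac{\delta\,\epsilon\,r}{p}\right)^{1/2}
\qquad\text{or}\qquad r\ge1+\frac{4\sum_jv_j}{\delta\epsilon}.$$
Unlike (2) and (3), the first threshold grows without bound as $r$ increases. The second condition involves neither $n$ nor any sparsity assumption.

**Remark 6.** For centered data, the $v_j$ are the variance inflation factors, which do not change when columns are rescaled. For the covariance matrix $(0.6^{|i-j|})$ used in the simulations of Li et al. (2024a), their population values are at most $2.125$.

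The dependence on $\delta$ can be made logarithmic. Run the algorithm $\lceil\log_2(1/\delta)\rceil$ times, each with failure probability at most $1/2$, and return the estimate with the smallest residual.

We turn to optimality. Fix $p\ge1$, $r\ge4$ and $\eta>0$. Let $\mathcal X$ be the class of full-rank matrices with $p$ columns, any number $n>p$ of rows, and $\eta_{\lfloor r/2\rfloor}(X)\le\eta$. Define
$$R=\sup_{X\in\mathcal X}\ \inf_{\mathcal D}\ \sup_y\ E_{Z\sim\mathcal D}\,\rho(Z,y),$$
where $\mathcal D$ ranges over all distributions on $n\times p$ matrices with at most $r$ non-zero entries per column. The distribution may depend on $X$ in any way, and the entries of $Z$ need not be entries of $X$. Let $R_{\rm det}$ be the same quantity for non-random $Z$. Let $R_{\rm row}$ be the same quantity for random $Z$ with at most $r$ non-zero rows.

**Theorem 7.** *For all $p\ge1$, $r\ge4$ and $\eta>0$,*
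$$10^{-6}\min(1,\eta^2)\min\Big(1,\frac pr\Big)\ \le\ R\ \le\ 8\min(1,\eta^2)\min\Big(1,\frac pr\Big).$$
*The lower bound already holds on matrices with $\kappa\le\sqrt2$. Furthermore, $R_{\rm det}=\min(1,\eta^2)$, and $R_{\rm row}\ge\min(1,p/r)/21$ if $p\ge4$.*

When $\eta\le1$ and $r\ge p$, Algorithm 1 itself attains the minimax rate. Up to constants, its worst-case error is smaller than that of every deterministic element-wise rule by the factor $p/r$. For $p\ge4$, it is smaller than that of every row-wise rule by the factor $\eta^2$. Taking $\eta=1$ shows that the budget $O(p/\epsilon)$ for well-conditioned matrices cannot be reduced if the expected loss is to be at most a small $\epsilon$.

**Remark 8.** The rescaling in Algorithm 1 is also necessary. Take $p=1$, $0<\eta<1$,
$$X=\big((1-\eta^2)^{1/2},\ \eta N^{-1/2}1_N^\top\big)^\top,\qquad y=\big(0,\ N^{-1/2}1_N^\top\big)^\top,$$
so that $\|\hat e\|^2=1-\eta^2$. Keep at most $r$ entries without rescaling, and let $N\to\infty$. If the first entry is kept, then $\widetilde\beta\to0$ and $\rho\to\eta^2$. Any other non-empty selection gives $\widetilde\beta=1/\eta$ and $\rho=1-\eta^2$. Neither value decreases with $r$.

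## 4 Deterministic Core-Elements on Random Designs

The experiments of Li et al. (2024a) show small errors when $r$ is a modest multiple of $p$, even for dense matrices. Lemma 4 explains this behavior for designs with independent entries. Given the selected entries, the discarded ones act as centered noise.

We use the following conditions.

- **(H1)** The $x_{ij}$ are i.i.d. and symmetric about zero, with no atom except possibly at zero. Their moments are $E(x_{ij}^2)=\nu>0$ and $E(x_{ij}^4)=\mu\nu^2<\infty$.
- **(H2)** The response is $y=X\beta+\xi$, where $\xi\ne0$ is independent of $X$ and otherwise arbitrary.
- **(H3)** The level $t>0$ satisfies $n\operatorname{pr}(|x_{11}|\ge t)\ge\max(2r,\,8\log n)$.

**Theorem 9.** *Under (H1)–(H3), the original core-elements estimator satisfies*
$$E\rho(X^{[r]},y)\le\frac{144\,\nu p}{t^2r}+\frac{4p(p+\mu)}n.\tag{7}$$
*Hence (1) fails with probability at most $(1+\epsilon)/\epsilon$ times the right-hand side of (7).*

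Condition (H2) allows dependent errors and errors without moments. It also allows any fixed non-zero $y$, by taking $\beta=0$.

**Remark 10.** Li et al. (2024a) examine matrices in which a fraction $\alpha$ of the entries is non-zero and either uniform or normal. For small $\epsilon$, their sufficient budget is close to $\alpha n$. Consider the i.i.d. versions of these designs, in which each entry is non-zero with probability $\alpha$. Put $m=\max(2r,8\log n)$.

- *Case 1: uniform distribution on $(-1,1)$.* Here $\nu=\alpha/3$. If $\alpha n\ge2m$, we may take $t=1/2$, and the first term of (7) is $192\alpha p/r$.
- *Case 2: standard normal distribution.* Here $\nu=\alpha$. When $\alpha n/m$ is large, we may take $t^2$ of order $\log(\alpha n/m)$. The first term of (7) is then $O[\alpha p/\{r\log(\alpha n/m)\}]$.

In both cases the second term is $O\{p(p+1/\alpha)/n\}$. For large $n$, the unmodified algorithm therefore needs only $r=O(1+\alpha p/\epsilon)$.

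## 5 Discussion

A relative error guarantee for core-elements does not require the sparse matrix to approximate $X$ in spectral norm. It is enough that its columns be independent, unbiased and of small variance in every direction. The resulting error is the product of a sparsity factor and a sampling factor, and this product is minimax optimal up to constants.

The results have limits. For $\eta>1$, the upper bound in Theorem 7 applies Algorithm 1 to an orthonormal basis of $\operatorname{col}(X)$, which requires preprocessing. In that range the budget $O(p/\epsilon)$ was already available from row sampling. Our comparison follows Li et al. (2024a) in equating $r$ rows with $rp$ elements, although $r$ rows of an exactly sparse matrix may contain fewer non-zero entries. Finally, the optimality concerns the number of selected elements for estimators of the form $\widetilde\beta_Z$. We make no claim about the fastest general least squares solver, and we report no experiments.

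## SUPPLEMENTARY MATERIAL

## 6 Technical details

### 6.1 Proof of Lemma 1

(a) Since $\widetilde\beta_Z-\widehat\beta=(Z^\top X)^{-1}Z^\top\hat e$, we have
$$X(\widetilde\beta_Z-\widehat\beta)=U(W^\top U)^{-1}W^\top\hat e=UKy.$$
This vector is orthogonal to $\hat e$, which gives the formula for the residual. Direct multiplication gives $KK^\top=(U^\top WW^\top U)^{-1}-I_p$. Its eigenvalues are $\sec^2\theta_j-1=\tan^2\theta_j$.

(b) By (a), $\rho=\|K\hat e\|^2/(\|\hat e\|^2+\|K\hat e\|^2)$ when $\hat e\neq0$. Since $K$ vanishes on $\operatorname{col}(X)$, the supremum is $\|K\|_2^2/(1+\|K\|_2^2)=\max_j\sin^2\theta_j$.

(c) Assume $S>0$, and put $a=\|Kg\|^2$ and $b=\|g\|^2$. Diagonalizing $K^\top K$ gives $E(a)=S$, $E(ab)=(n-p+2)S$ and $E(a^2)\le3S^2$. By the Cauchy–Schwarz inequality,
$$S^2\le E\Big(\frac a{a+b}\Big)\,E\{a(a+b)\}\le E\rho(Z,g)\cdot3S(n-p+S).\qquad\square$$

### 6.2 Proof of Proposition 2

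Put $Z=X^{[r]}$, and assume $\eta_r<1$ since the bound is otherwise trivial. For every $b\in\mathbb R^p$,
$$\|(I-P_Z)Xb\|\le\|(X-Z)b\|\le\eta_r\|Xb\|.$$
Thus $P_ZXb\ne0$ for $b\ne0$, so $Z^\top X$ is invertible. The display also gives $\sin\theta_j\le\eta_r$ for all $j$. Lemma 1(b) yields $\rho\le\eta_r^2$, and (3) follows.

For sharpness, fix $0<\eta<1$ and let
$$w=\begin{pmatrix}(1-\eta^2)^{1/2}\\ \eta N^{-1/2}1_N\end{pmatrix},\qquad 
X=\begin{pmatrix}w&0\\0&\kappa I_{p-1}\end{pmatrix},$$
with $X=w$ if $p=1$. Then $\sigma_{\min}(X)=1$, and the condition number is $\kappa$ when $p\ge2$. For large $N$, the first entry of $w$ is its largest, so $\eta_k(X)\le\eta$ for every $k\ge1$.

Any $Z$ with at most $r$ non-zero entries per column has at most $rp$ non-zero rows. The unit vector $X_1$ therefore satisfies $\|(I-P_Z)X_1\|^2\ge\eta^2(1-rp/N)$. By Lemma 1(b), or by convention if $Z^\top X$ is singular,
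$$\sup_y\rho(Z,y)\ge\eta^2(1-rp/N).\tag{8}$$
If $\eta^2>\epsilon/(1+\epsilon)$ and $N$ is large, then (1) fails for some $y$, although $\epsilon'_r\le\eta/\kappa$. $\square$

### 6.3 Proof of Lemma 3

The conditioning argument is that of Duffield et al. (2007). The threshold bound follows Daliri et al. (2024b), here applied after removing the $k$ largest entries.

Fix a column $x$, with output $z$ and threshold $T$. Zero entries play no role, so assume that all $x_i\ne0$. The priorities are almost surely distinct.

*Means and variances.* Let $T^{(i)}$ be the $r$th largest priority among the indices other than $i$. Index $i$ is selected exactly when $\pi_i>T^{(i)}$, and in that case $T=T^{(i)}$. Given the other priorities, this event has probability $1/\max(1,T^{(i)}/x_i^2)$. Therefore
$$E(z_i)=x_i,\qquad E(z_i^2)=E\max(x_i^2,T^{(i)}),\qquad\operatorname{var}(z_i)\le E(T^{(i)}).\tag{9}$$
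This step is valid for any budget $r\ge1$.

*Covariances.* For $i\ne l$, let $T^{(il)}$ be the $(r-1)$th largest priority among the remaining indices. Both $i$ and $l$ are selected exactly when both of their priorities exceed $T^{(il)}$, and then $T=T^{(il)}$. Given the remaining priorities, the two exceedances are independent, and their probabilities cancel the two rescaling factors. Hence $E(z_iz_l)=x_ix_l$, so $\operatorname{cov}(z)$ is diagonal.

*The threshold.* Apply the sampling rule with a budget $m\ge1$ to any vector $x'$, obtaining $z'$ and a threshold $T'$. If $T'>0$, exactly $m$ indices are selected, and each has $x_i'z_i'=\max(x_i'^2,T')\ge T'$. Thus $mT'\le x'^\top z'$ almost surely, and (9) gives
$$E(T')\le\|x'\|^2/m.$$
Now take $x'=x-x^{[k]}$ and $m=r-k-1$, using the same uniform variables. Then $T'$ is the $(r-k)$th largest priority outside the $k$ removed positions. At most $k+(r-k-1)=r-1$ of the original priorities exceed $T'$, so $T^{(i)}\le T'$ for every $i$. Combining this with (9) and minimizing over $k$ completes the proof. $\square$

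### 6.4 Proof of Lemma 4

For a matrix $B$ and a vector $b$,
$$G([B,b])=G(B)\,\|(I-P_B)b\|^2.\tag{10}$$
Thus $G$, which is invariant under column permutations, is a quadratic form in each column. The columns of $\Xi$ are independent and centered, so expanding one column at a time removes all cross terms:
$$E\,G(A+\Xi)=\sum_{J\subseteq\{1,\ldots,q\}}E\,G([A_{J^c},\Xi_J]).$$

Suppose $B$ has $l$ columns and is independent of $\Xi_j$. Then (10) gives
$$E\{G([B,\Xi_j])\mid B\}\le s_j(d-l)\,G(B),$$
where both sides vanish if $B$ is rank deficient. For $|J|=h$, removing the random columns successively yields
$$E\,G([A_{J^c},\Xi_J])\le\frac{(d-q+h)!}{(d-q)!}\,G(A_{J^c})\prod_{j\in J}s_j.$$

Let $C=(A^\top A)^{-1}$. Jacobi's identity for complementary minors and Hadamard's inequality give
$$G(A_{J^c})=G(A)\det(C_{JJ})\le G(A)\prod_{j\in J}C_{jj}.$$
Finally, $\sum_{|J|=h}\prod_{j\in J}s_jC_{jj}\le\omega^h/h!$. It follows that
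$$\frac{E\,G(A+\Xi)}{G(A)}\le\sum_{h\ge0}\binom{d-q+h}{h}\omega^h=(1-\omega)^{-(d-q+1)}.\qquad\square$$

### 6.5 Proof of Theorem 5

We may assume $\tau<1$. We may also assume $\hat e\ne0$: when $\hat e=0$, the loss is the indicator of singularity, which is at most the loss for any other response.

Let $U$ be an orthonormal basis of $\operatorname{col}(X)$. The matrix $Q=[U,\ \hat e/\|\hat e\|]$ has $p+1$ orthonormal columns. Write
$$Q^\top Z=\begin{pmatrix}M\\ w^\top\end{pmatrix},\qquad M=U^\top Z,\qquad w=Z^\top\hat e/\|\hat e\|.$$

*A determinant formula for the loss.* The matrix $Z^\top X$ is invertible exactly when $M$ is. In that case $X(\widetilde\beta-\widehat\beta)=\|\hat e\|\,UM^{-\top}w$, so
$$1-\rho=(1+\|M^{-\top}w\|^2)^{-1}.$$
The matrix determinant lemma gives
$$G(Q^\top Z)=\det(M^\top M+ww^\top)=(\det M)^2(1+\|M^{-\top}w\|^2).$$
Consequently,
$$(\det M)^2=(1-\rho)\,G(Q^\top Z).\tag{11}$$
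If $M$ is singular, both sides of (11) are zero, so the identity always holds.

*The two moments.* The determinant is linear in each column, and the columns of $Z$ are independent and unbiased. Hence $E(\det M)=\det(U^\top X)$, whose square is $G(X)$.

Next apply Lemma 4 with $A=Q^\top X$ and $\Xi=Q^\top(Z-X)$. Here $d=p+1$, $q=p$ and $A^\top A=X^\top X$. By Lemma 3 we may take $s_j=t_j$, so $\omega=\tau$ and
$$E\,G(Q^\top Z)\le G(X)(1-\tau)^{-2}.$$

*Conclusion.* By (11) and the Cauchy–Schwarz inequality,
$$G(X)\le(E|\det M|)^2\le E(1-\rho)\,E\,G(Q^\top Z)\le E(1-\rho)\,\frac{G(X)}{(1-\tau)^2}.$$
This proves (5). Markov's inequality, applied to the event $\rho>\epsilon/(1+\epsilon)$, gives the probability bound.

For the first bound in (6), use $c_j\le\sigma_{\min}(X)^{-2}$ and $\|X_j-X_j^{[k]}\|\le\|X-X^{[k]}\|_2$. For the second, take $k=0$ in (4) and note that $v_j\le\kappa^2$. $\square$

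### 6.6 Proof of Theorem 7

The span of $p$ sparse vectors can contain dense vectors, and a sparse basis can be arbitrarily ill-conditioned. We handle both difficulties by counting sign patterns.

We use the following form of the theorem of Warren (1968); see Goldberg and Jerrum (1995). Given $m$ real polynomials of degree at most $d$ in $v\le m$ variables, the number of sign vectors in $\{-1,0,1\}^m$ that they attain is at most $(8edm/v)^v$.

**Lemma 11.** *Let $h\ge p$ be an integer and $N=256h$. There is a matrix $A\in\{-1,1\}^{N\times p}$ with $\|A\|_2\le8\sqrt N$ such that*
$$\|A-BM\|_F^2\ge Np/4$$
*for every $M\in\mathbb R^{p\times p}$ and every $B\in\mathbb R^{N\times p}$ with at most $h$ non-zero entries per column.*

*Proof.* There are $\binom Nh^p\le(256e)^{hp}$ ways to choose $h$ permitted positions in each column of $B$. For each choice, the $Np$ entries of $BM$ are polynomials of degree at most two in $hp+p^2\le2hp$ variables. Adding unused variables and applying Warren's bound with $v=2hp$ gives at most $(2048e)^{2hp}$ sign patterns. The total number of patterns is therefore at most $(2048e)^{3hp}\le e^{26hp}$.

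Let $A$ have independent uniform signs. By Hoeffding's inequality, $A$ differs from a fixed pattern in fewer than $Np/4$ positions with probability at most $e^{-Np/8}=e^{-32hp}$. So, with probability at least $1-e^{-6hp}$, it differs from every pattern in at least $Np/4$ positions. Each such position contributes at least one to $\|A-BM\|_F^2$.

For the norm, take $1/4$-nets of the unit spheres of $\mathbb R^N$ and $\mathbb R^p$, of sizes at most $9^N$ and $9^p$. Then $\|A\|_2\le2\max a^\top Ab$, where $a$ and $b$ range over the nets. Hoeffding's inequality gives $\operatorname{pr}(a^\top Ab>4\sqrt N)\le e^{-8N}$ for each pair. Hence $\|A\|_2>8\sqrt N$ has probability at most $81^Ne^{-8N}$. The two failure probabilities sum to less than one. $\square$

In the rest of this subsection, $k=\lfloor r/2\rfloor$.

*Upper bound on $R$.* Suppose first that $\eta\le1$. The choice $Z=X^{[k]}$ has loss at most $\eta^2$ by Proposition 2. Since $r-k-1\ge r/4$, Algorithm 1 has expected loss at most $8\eta^2p/r$ by Theorem 5. The better of these two choices gives the claim.

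If $\eta>1$, construct $Z$ by applying Algorithm 1 to an orthonormal basis $U$ of $\operatorname{col}(X)$. The loss is the same for $U$ as for $X$, and every $v_j$ equals one for $U$. The expected loss is thus at most $\min\{1,2p/(r-1)\}$.

*Lower bound on $R$.* Take $h=\max(p,r)$, with $N$ and $A$ as in Lemma 11. Put
$$\gamma=\frac{\min(1,\eta)}8,\qquad X=\begin{pmatrix}I_p\\ \gamma N^{-1/2}A\end{pmatrix}.$$
All singular values of $X$ lie in $[1,\sqrt2]$. The matrix $X^{[k]}$ retains the identity block and the first $k-1$ rows of the lower block. Hence $\eta_k(X)\le\gamma N^{-1/2}\|A\|_2\le\eta$, and $X\in\mathcal X$.

Let $Z$ have at most $r$ non-zero entries per column, with $Z^\top X$ invertible. Applying Lemma 11 to the last $N$ rows gives
$$\|(I-P_Z)X\|_F^2=\min_M\|X-ZM\|_F^2\ge\gamma^2p/4.$$
The left-hand side is at most $\|X\|_2^2\sum_j\sin^2\theta_j\le2S$. Thus $S\ge\gamma^2p/8$. Since $n-p=N\ge\gamma^2p/8$, Lemma 1(c) gives
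$$E_g\,\rho(Z,g)\ge\frac{\gamma^2p}{48N}\ge10^{-6}\min(1,\eta^2)\,\frac p{\max(p,r)}.$$
This also holds when $Z^\top X$ is singular, because then $\rho=1$. For any distribution $\mathcal D$, Fubini's theorem gives
$$\sup_yE_{\mathcal D}\,\rho(Z,y)\ge E_{\mathcal D}E_g\,\rho(Z,g),$$
which proves the lower bound.

*Deterministic rules.* Proposition 2 with budget $k$ gives $R_{\rm det}\le\min(1,\eta^2)$. For $\eta<1$, the reverse inequality follows from (8) as $N\to\infty$. For $\eta\ge1$, it follows because the class $\mathcal X$ grows with $\eta$.

*Row-wise rules.* Let $X=I_p\otimes k^{-1/2}1_k$, which has $n=kp$ rows. Then $\eta_k(X)=0$, and every leverage score equals $1/k$. If $Z$ has at most $r$ non-zero rows and $Z^\top X$ is invertible, then $\sum_j\cos^2\theta_j$ is at most the total leverage of those rows. That total is at most $r/k\le5/2<3$. By the Cauchy–Schwarz inequality, for $p\ge4$,
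$$S=\sum_j\sec^2\theta_j-p\ge\frac{p^2}3-p\ge\frac{p^2}{12}.$$
Since $n-p\le rp/2$, Lemma 1(c) and the same averaging argument give
$$R_{\rm row}\ge\frac p{3(6r+p)}\ge\frac1{21}\min\Big(1,\frac pr\Big).$$
A sufficiently small perturbation of $X$ preserves both $\eta_k(X)\le\eta$ and the leverage bound $3$. The conclusion therefore also holds for matrices with no zero entries. $\square$

### 6.7 Proof of Theorem 9

Write $Z=X^{[r]}$ and $\omega_0=2\nu p/(rt^2)$. We may assume $\omega_0\le1/2$, since (7) is otherwise trivial.

*Reduction.* The loss depends neither on $\beta$ nor on the scale of $\xi$. Condition on $\xi$ and normalize it so that $\|\xi\|^2=n$. The law of $(X,Z)$ is invariant under signed permutations of the rows. We may therefore apply an independent uniform signed permutation to $\xi$ without changing the expected loss. After doing so, $E(\xi\xi^\top\mid X)=I_n$.

*Four events.* Let $Z_{-j}$ denote $Z$ without its $j$th column.

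- $\mathcal E_1$: every column of $X$ has at least $r$ entries of magnitude at least $t$. By (H3) and the Chernoff bound, $\operatorname{pr}(\mathcal E_1^c)\le p/n$.
- $\mathcal E_2$: $\|P_{Z_{-j}}Z_j\|^2\le\|Z_j\|^2/2$ for all $j$. The column $Z_j$ is independent of $Z_{-j}$. Given $Z_j\neq0$, its direction has second moment matrix $I_n/n$, by invariance. Markov's inequality and a union bound give $\operatorname{pr}(\mathcal E_2^c)\le2p^2/n$.
- $\mathcal E_3$: $\|X\|_2^2\le2n\nu$. Since $E\|X^\top X-n\nu I_p\|_F^2\le np(p+\mu)\nu^2$, we have $\operatorname{pr}(\mathcal E_3^c)\le p(p+\mu)/n$.
- $\mathcal E_4$: $\|P_X\xi\|^2\le n/2$. Markov's inequality gives $\operatorname{pr}(\mathcal E_4^c)\le2p/n$.

As $\mu\ge1$, the four failure probabilities sum to at most $4p(p+\mu)/n$.

*Conditioning on the selected entries.* The event $\mathcal E_1\cap\mathcal E_2$ is determined by $Z$. Fix $Z$ in this event. Each column of $Z$ has squared distance at least $rt^2/2$ from the span of the others. Hence $Z$ has rank $p$, and
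$$\omega:=\nu\operatorname{tr}\{(Z^\top Z)^{-1}\}\le\omega_0.$$

Given $Z$, the discarded entries are independent. Each has the law of $x_{11}$ conditioned on its magnitude being below the smallest selected magnitude in its column. They are therefore centered, with variance at most $\nu$.

Let $W$ be an orthonormal basis of $\operatorname{col}(Z)$, and put
$$A=W^\top Z,\qquad B=W^\top X,\qquad D=\det B/\det A.$$
Given $Z$, the columns of $B-A$ are independent and centered, with covariance at most $\nu I_p$. So $E(D\mid Z)=1$, and Lemma 4 with $d=q=p$ gives $E(D^2\mid Z)\le(1-\omega)^{-1}$. By Chebyshev's inequality,
$$\operatorname{pr}(|D|<1/2\mid Z)\le\frac{4\omega}{1-\omega}\le8\omega.\tag{12}$$

When $D\ne0$, we have $D^2\|B^{-1}\|_F^2=\sum_jG(B_{-j})/G(A)$. Deleting a column cannot decrease the distance of another column from the span of the rest. Hence $\nu\operatorname{tr}\{(A_{-j}^\top A_{-j})^{-1}\}\le\omega$, and Lemma 4 with $d=p$ and $q=p-1$ gives $E\{G(B_{-j})\mid Z\}\le4G(A_{-j})$. Since $G(A_{-j})/G(A)=[(Z^\top Z)^{-1}]_{jj}$, we obtain
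$$E\big(D^2\|B^{-1}\|_F^2\,\mathbb I_{D\ne0}\mid Z\big)\le4\omega/\nu.\tag{13}$$

*The loss.* On $\mathcal E_3\cap\{|D|\ge1/2\}$, the matrix $Z^\top X$ is invertible. In the notation of Lemma 1,
$$S\le\|(W^\top U)^{-1}\|_F^2=\|XB^{-1}\|_F^2\le8n\nu D^2\|B^{-1}\|_F^2.$$
If $\mathcal E_4$ also holds, then $\|\hat e\|^2\ge n/2$, and so $\rho\le2\|K\xi\|^2/n$. Using $E(\|K\xi\|^2\mid X)=S$ and (13), we find
$$E\big(\rho\,\mathbb I_{\mathcal E_3\cap\mathcal E_4\cap\{|D|\ge1/2\}}\mid Z\big)\le64\omega.$$
Adding (12) and the four failure probabilities gives $E\rho\le72\omega_0+4p(p+\mu)/n$, which is (7). The probability statement follows from Markov's inequality. $\square$
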